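\documentclass[conference,letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Gr}{\mathbf{G}}
\newcommand{\Gu}{\overline{\mathbf{G}}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\View}{\mathsf{View}_{\Acal}}
\newcommand{\TITAN}{\textsf{TITAN}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Privacy for Finite-Time\\ Average Consensus over Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits \TITAN, the algorithm of Gade, Liu and Vaidya for averaging private inputs, and thereby solving linear equations, over a directed network. Their main theorem says that $\tau$ honest-but-curious nodes learn nothing beyond the average if the weak vertex-connectivity is at least $\tau+1$. First, we prove this theorem in two paragraphs, without computing any distribution. An honest node can hand its input to an honest neighbor at the price of shifting one uniform random number that the adversary never sees, and one walk through the honest nodes gathers all their inputs in one place. Second, we read off what an arbitrary coalition learns. Finally, we show that the linear system solver built on \TITAN{} reveals exactly the normal equations. This is more than the least squares solution, so the guarantee originally asserted for the solver must be amended.
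\end{abstract}

\section{Introduction}

Suppose that $m$ agents want the least squares solution of
\begin{equation}\label{eq:system}
Az=b,\qquad z\in\mathbb{R}^n,
\end{equation}
where agent $i$ owns a block of rows $(A_i,b_i)$ and does not wish to disclose it. The solution depends only on the sums $\sum_i A_i^TA_i$ and $\sum_i A_i^Tb_i$, so it is enough to add private numbers over the network. Gade, Liu and Vaidya \cite{GLV} do this with \TITAN, which masks the inputs with noise exchanged along the edges and then delivers all masked inputs to every agent. Their main result \cite[Theorem~3]{GLV} is that \TITAN{} is perfectly private against $\tau$ colluding agents when the underlying undirected graph is $(\tau+1)$-connected. Our aim is a simpler proof of this result.

Masks that cancel along edges go back to Chaum \cite{Chaum}, who analyzed them for bits through the rank of the incidence matrix. Abbe, Khandani and Lo \cite{AKL} used them for sums on complete graphs. Gupta, Katz and Chopra treated undirected graphs with integer inputs \cite{GKC18} and bounded real inputs \cite{GKC19}, and Zhao and Sun \cite{ZS} treated hypergraphs. The proofs in \cite{Chaum,GKC18,GKC19,GLV} have a common plan. They determine the joint distribution of the masked inputs, given the noise known to the adversary, and observe that it depends on the honest inputs only through their sum.

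Another line of work explains the same observations by different inputs and different noise. Gade and Vaidya \cite[Section~VI]{GV} re-choose the noise throughout the honest subgraph. Gao, Wang and Nedi\'c \cite[Theorem~4]{GWN} move an amount between two honest neighbors, and Maithripala and Lin \cite[Theorem~3]{ML} do so with the same one-edge substitution that we use. These three results conclude that inputs cannot be identified, which is weaker than equality of distributions. Closest to our first step is Gao and Wang \cite[Lemma~2]{GW}, who obtain equality of distributions, for a push-sum protocol with modular noise, when the inputs differ only at two adjacent honest nodes. For Gaussian noise, Sabater, Bellet and Ramon \cite{SBR} prove differential privacy by spreading a change of input over a spanning tree.

We show that the one-edge substitution already gives the whole theorem. The only other ingredients are the shift invariance behind the one-time pad \cite{Shannon} and a chain of indistinguishable steps, as in the hybrid arguments of cryptography. None of these ingredients is new. What we contribute is the short complete proof that they form together.

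\subsection*{Our Contributions:}

\noindent\emph{Proof: }We prove \cite[Theorem~3]{GLV} under its original hypotheses, for scalar or vector inputs (Theorem~\ref{th:privacy}). The proof uses no incidence matrix, density or conditional distribution, and it quotes no result from the papers above.

\smallskip
\noindent\emph{Privacy Results: }The same argument describes what any coalition learns and shows that the connectivity condition is tight (Corollary~\ref{cor:exact}). For the solver, we give a counterexample to privacy in the sense of \cite[Definition~1]{GLV} and prove the exact statement that replaces it (Corollary~\ref{cor:solver}).

\section{Problem Formulation}

The agents are the nodes of a directed graph $\Gr=(\Vcal,\Ecal)$ without loops, where $\Vcal=\{1,\dots,m\}$. Communication is synchronous and reliable, and a message on the edge $(i,j)$ is seen only by its sender $i$ and its receiver $j$. Node $i$ holds an input $x_i\in[0,a)^d$, where $a$, $d$ and $m$ are public. Every node must output $\frac1m\sum_i x_i$. The theorems in \cite{GLV} are stated for $d=1$; the solver needs larger $d$.

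\subsection{Adversary Model and Privacy Definition}

A set $\Acal\subseteq\Vcal$ of nodes is corrupted, and the others are \emph{honest}. Corrupted nodes obey the protocol, but they pool their knowledge and have unlimited computing power. For a fixed input vector $x$, the random variable $\View(x)$ consists of their inputs, the random numbers they draw and all messages they receive.

\begin{definition}[\cite{GKC19,GLV}]\label{def:private}
An averaging protocol is \emph{$\Acal$-private} if $\View(x)$ and $\View(x')$ have the same distribution whenever $x_i=x_i'$ for all $i\in\Acal$ and $\sum_i x_i=\sum_i x_i'$.
\end{definition}

\subsection{Notation and Preliminaries}

We write $\delta(\Gr)$ for the diameter of $\Gr$, and $\Gu$ for the graph obtained by ignoring directions. The \emph{weak vertex-connectivity} $\kappa(\Gu)$ is the least number of nodes whose deletion disconnects $\Gu$, or $m-1$ if $\Gu$ is complete. Thus, if $|\Acal|<\kappa(\Gu)$, the graph $\Gu-\Acal$ on the honest nodes is nonempty and connected.

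Let $\Tor$ be the group $[0,ma)^d$ under coordinatewise addition modulo $ma$. We write $X\sim Y$ when $X$ and $Y$ have the same distribution. We need one fact from probability.

\begin{remark}\label{rem:shift}
Let $r$ be a finite family of independent uniform elements of $\Tor$, and let $r'$ be obtained by adding a constant to one of them. Then $r'\sim r$, because rotating a circle preserves length.
\end{remark}

\section{Private Average Consensus with \TITAN}

We recall the algorithm of \cite{GLV}. It has two positive integer parameters, $k\le m$ and $T$.

\subsection*{Obfuscation Step}

For each edge $(i,j)$, node $i$ draws an independent uniform $r_{ij}\in\Tor$ and sends it to $j$. Each node then computes its masked input in $\Tor$,
\begin{equation}\label{eq:mask}
\tilde x_i=x_i+\sum_{j:(j,i)\in\Ecal}r_{ji}-\sum_{j:(i,j)\in\Ecal}r_{ij}.
\end{equation}

\subsection*{Distributed Recovery}

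This step is deterministic and uses only the masked inputs.\footnote{The pseudocode in \cite{GLV} writes $x_i$ at this point, but the accompanying text and proofs use $\tilde x_i$.} It runs on the $d$ coordinates in parallel, so we describe it for $d=1$. The pairs $(\tilde x_i,i)$ are ordered lexicographically. There are $\lceil m/k\rceil$ phases of $T$ rounds each. A node begins a phase with a list that holds its own pair, or with an empty list if it has already recorded that pair. In each round it sends its list to its out-neighbors, takes the union with the lists it receives, and keeps the $k$ largest pairs (all of them, if there are fewer). At the end of the phase it records its list.

After the last phase, each node adds the recorded values modulo $ma$ and outputs the result divided by $m$.

\subsection{Results and Discussion}

All proofs are in Section~\ref{sec:proofs}.

\smallskip
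\noindent\emph{Correctness Guarantee: }For completeness we include the convergence result of \cite{GLV}. The proof of Theorem~\ref{th:privacy} does not depend on it.

\begin{theorem}[{\cite[Theorem~2]{GLV}}]\label{th:correct}
Let $\Gr$ be strongly connected and $T\ge\delta(\Gr)$. After the $T\lceil m/k\rceil$ rounds of recovery, every node knows all the masked inputs and outputs $\frac1m\sum_i x_i$.
\end{theorem}

\noindent\emph{Privacy Guarantee: }The main theorem is the following.

\begin{theorem}[{\cite[Theorem~3]{GLV}}]\label{th:privacy}
Let $\kappa(\Gu)\ge\tau+1$. For every $\Acal\subseteq\Vcal$ with $|\Acal|\le\tau$, \TITAN{} is $\Acal$-private.
\end{theorem}

Its proof also covers coalitions that cut the network. Such a coalition learns one sum for each piece, as in the settings of \cite{Chaum} and \cite[Section~V]{GKC18}.

\begin{corollary}\label{cor:exact}
Let $\Gr$ be strongly connected, $T\ge\delta(\Gr)$ and $\Acal\ne\emptyset$. Let the inputs $x$ and $x'$ agree on $\Acal$. Then $\View(x)\sim\View(x')$ if and only if $\sum_{i\in C}x_i=\sum_{i\in C}x_i'$ for every component $C$ of $\Gu-\Acal$.
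\end{corollary}

For such $\Gr$ and $T$, and for $\tau\le m-2$, the condition in Theorem~\ref{th:privacy} is therefore necessary. Indeed, if $\kappa(\Gu)\le\tau$, some nonempty set $\Acal$ of at most $\tau$ nodes disconnects $\Gu$. It can tell a single nonzero input in one component from the same input in another.

\smallskip
\noindent\emph{Comparison with Earlier Proofs: }The argument in \cite{GKC19,GLV} has three stages. The masks are shown to be jointly uniform on the set of vectors with sum zero. This is converted into a density for the masked inputs. Both facts are then applied to the honest subgraph, conditionally on the noise seen by the adversary. Most of the work lies in the first stage, since uniformity of the individual masks does not imply joint uniformity. In \cite[Appendix~A]{GKC19} that stage takes a spanning tree, the linear independence of the columns of its incidence matrix, and an induction over the remaining edges.

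Our proof has none of these stages. Definition~\ref{def:private} asks only that two distributions be equal, and a change of variables shows this without identifying either one.

\section{Solver for a System of Linear Equations}

Assume that $A^TA$ is invertible. In the solver of \cite{GLV}, node $i$ uses the entries of $A_i^TA_i$ and $A_i^Tb_i$ as its input to \TITAN, so $d=n^2+n$. The entries have public bounds, and a public offset places them in $[0,a)$. From the average, each node obtains
\[
A^TA=\sum_i A_i^TA_i,\qquad A^Tb=\sum_i A_i^Tb_i,
\]
and outputs $z^*=(A^TA)^{-1}A^Tb$.

\subsection{Results and Discussion}

\noindent\emph{Correctness and Privacy: }A coalition learns the normal equations of \eqref{eq:system} and nothing else.

\begin{corollary}\label{cor:solver}
Let $\Gr$ be strongly connected, $T\ge\delta(\Gr)$ and $\kappa(\Gu)\ge\tau+1$. Every node outputs $z^*$ after one round of obfuscation and $T\lceil m/k\rceil$ rounds of recovery. If $1\le|\Acal|\le\tau$, then two systems $(A,b)$ and $(A',b')$ with the same rows at the nodes of $\Acal$ give identically distributed views if and only if
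\[
A^TA=(A')^TA'\quad\text{and}\quad A^Tb=(A')^Tb'.
\]
\end{corollary}

\noindent\emph{Comparison with the Original Claim: }For linear systems, \cite[Definition~1]{GLV} requires identically distributed views as soon as the corrupted rows and the least squares solutions agree. The solver does not have this property. Take the directed triangle, so that $\kappa(\Gu)=2$, with $\tau=1$, $\Acal=\{1\}$, $n=1$ and $a=5$. In the first system every node holds the equation $z=1$. In the second, node~2 holds $2z=2$ instead. Both systems have solution $1$, but node~1 computes $A^TA=3$ in the first and $A^TA=6$ in the second. This does not affect Theorem~\ref{th:privacy}, which concerns averaging.

\section{Numerical Example}

The following hand calculation illustrates the proof. Take the ring $1\to2\to3\to4\to1$ with $d=1$ and $a=5$, so that arithmetic is modulo $20$. Node~1 is corrupted and sees $r_{12}=7$ and $r_{41}=11$. Starting from the first row below, node~2 hands its input to node~3, which then hands all that it holds to node~4.
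\[
\begin{array}{c|cc|c}
x & r_{23} & r_{34} & \tilde x\\ \hline
(1,4,3,2) & 2 & 15 & (5,9,10,6)\\
(1,0,7,2) & 18 & 15 & (5,9,10,6)\\
(1,0,0,9) & 18 & 8 & (5,9,10,6)
\end{array}
\]
Each step shifts one hidden random number and changes nothing that node~1 sees. The values $7$ and $9$ exceed $a$. This is harmless, because \eqref{eq:mask} makes sense for all $x\in\Tor^m$.

\section{Analysis and Proofs}\label{sec:proofs}

\subsection{Convergence Analysis}

\begin{proof}[Proof of Theorem~\ref{th:correct}]
We follow \cite{GLV}. Suppose that all nodes begin a phase having recorded the same pairs. Let $P$ consist of the $k$ largest unrecorded pairs, or of all of them if fewer remain. Only unrecorded pairs circulate, so no node ever discards a pair in $P$. Each such pair therefore advances one edge per round, and after $T\ge\delta(\Gr)$ rounds every list equals $P$. Hence after $\lceil m/k\rceil$ phases every node has recorded all $m$ pairs.

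When \eqref{eq:mask} is summed over $i$, each $r_{ij}$ occurs once with each sign, so $\sum_i\tilde x_i=\sum_i x_i$ in $\Tor$. The real sum $\sum_i x_i$ lies in $[0,ma)^d$, so reduction modulo $ma$ does not change it.
\end{proof}

\subsection{Privacy Analysis}

For any $x\in\Tor^m$ and any noise $r=(r_e)_{e\in\Ecal}$, define $\tilde x$ by \eqref{eq:mask} and put
\[
W(x,r)=\bigl(\tilde x,\ (x_i)_{i\in\Acal},\ (r_e)_{e\text{ has an end in }\Acal}\bigr).
\]
Every recovery message is computed from $\tilde x$. Hence the adversary's view is a fixed measurable function of $W$, and it suffices to compare distributions of $W$.

\begin{proof}[Proof of Theorem~\ref{th:privacy}]
\emph{One hand-over.} Fix $x\in\Tor^m$ and honest nodes $u,v$ that are adjacent in $\Gu$. Let $u$ hand its input to $v$: the new vector $y$ has $y_u=0$ and $y_v=x_u+x_v$, and agrees with $x$ elsewhere. Obtain $r'$ from $r$ by changing one entry,
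\[
r'_{uv}=r_{uv}-x_u\ \text{ if }(u,v)\in\Ecal,\qquad
r'_{vu}=r_{vu}+x_u\ \text{ if not}.
\]
In \eqref{eq:mask}, the change of noise adds $x_u$ at $u$ and subtracts $x_u$ at $v$, which cancels the change of input. The altered edge has no end in $\Acal$, so $W(x,r)=W(y,r')$. Since $x_u$ is a constant, $r'\sim r$ by Remark~\ref{rem:shift}. Therefore $W(x,r)\sim W(y,r)$.

\emph{One walk.} Since $|\Acal|<\kappa(\Gu)$, the graph $\Gu-\Acal$ is connected. Fix a walk in it that visits every honest node, with repetitions allowed, and let $h$ be its last node. At each step of the walk, let the current node hand its current input to the next. Every honest node other than $h$ is emptied at its last visit. So the final vector $x^\circ$ agrees with $x$ on $\Acal$, equals $\sum_{i\notin\Acal}x_i$ at $h$, and is zero elsewhere. By the first paragraph, $W(x,r)\sim W(x^\circ,r)$. Two inputs $x,x'$ as in Definition~\ref{def:private} lead to the same $x^\circ$, and hence $W(x,r)\sim W(x',r)$.
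\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
If the component sums agree, use one walk in each component of $\Gu-\Acal$. The hand-overs take $x$ and $x'$ to the same vector, so $W(x,r)\sim W(x',r)$.

Conversely, sum \eqref{eq:mask} over a component $C$. The noise on edges inside $C$ cancels, and every other edge that meets $C$ has an end in $\Acal$. The adversary knows the noise on those edges, and it knows $\tilde x$ by Theorem~\ref{th:correct}. In every execution it can therefore compute $\sum_{i\in C}x_i$ in $\Tor$, which equals the real sum. So identically distributed views force equal component sums.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:solver}]
Correctness follows from Theorem~\ref{th:correct}. The view in the solver consists of the corrupted rows, which are the same for both systems, and the view in \TITAN. Since $\Gu-\Acal$ is connected, Corollary~\ref{cor:exact} shows that the views are identically distributed exactly when the honest sums of $(A_i^TA_i,A_i^Tb_i)$ agree. Adding the common contribution of the corrupted nodes gives the stated condition.
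\end{proof}

\section{Conclusion}

\TITAN{} is private because the adversary's view is distributed as if a single honest node held the entire honest sum. We proved this by shifting one uniform random number at a time along a walk. The same argument identifies what any coalition learns, and it shows that the associated solver discloses $A^TA$ and $A^Tb$ and nothing more.

\end{document}
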